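# A Sharp Threshold for Spurious Likelihood Maxima in Incomplete Binary Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent class models are usually fitted by climbing the likelihood to a local maximum, whereas exact-recovery theory concerns estimators built from a spectral start. We ask when a local maximum must itself recover every label. We study two classes, $n$ subjects and $J$ items, with of order $d$ responses per subject, under the Jeffreys-smoothed likelihood. Assume that the observed Chernoff information exceeds $\log n$ by a fixed relative margin. We prove that spurious local maxima with mixing weight $w$ appear at
$$J_*=2w(1-w)\,n\log d,$$
where $J_*$ is an explicit effective item count. It equals $J$ whenever the response probabilities lie in $[0.07,0.93]$. Below this boundary, every local maximum of that weight classifies all subjects correctly. Above it, exponentially many local maxima have labels unrelated to the truth. At the information threshold, balanced spurious maxima therefore appear at $J_*=\frac12 n\log\log n$. A spectral start followed by EM recovers all labels on both sides, without sample splitting. A random starting partition fails once $J$ exceeds an explicit multiple of $n\log d$.

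**Keywords:** Latent class analysis; EM algorithm; Local maxima; Missing data; Exact recovery

## 1 Introduction

In a large assessment, each subject answers a small part of the item pool. A latent class model is then fitted by the EM algorithm (Dempster et al., 1977), often from many starts, because the likelihood may have poor local maxima. We ask how large the pool can be before such maxima exist, and whether a correct maximum can be recognized from the fit alone.

Recovery theory has avoided this question by prescribing the start. For complete responses, Lyu and Gu (2026) analyze spectral clustering followed by one likelihood update on a split sample, and leave the unsplit version open. Wang, Li and Xu (2026) allow responses to be missing completely at random. For $J\asymp n$, they prove that a cross-fitted update attains the optimal boundary, where the observed Chernoff information equals $\log n$. They compare spectral and random starts for iterated EM by simulation.

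Most results on local maxima concern Gaussian mixtures. Population EM converges globally for two balanced components (Xu et al., 2016), while three components can produce poor maxima (Jin et al., 2016). For two components in dimension $p$, Mei et al. (2018) describe the sample likelihood when $n\gtrsim p\log p$, and Wu and Zhou (2021) analyze random starts when $n\gtrsim p\log^3p$. Zhang et al. (2019) find population maxima of Bernoulli mixtures with an empty component. The closest work in mechanism is Lederman et al. (2026). They show that an observation's pull on its own centroid makes nearly every partition a fixed point of Lloyd's algorithm when the noise is large and $p\gtrsim n^3$. This self-influence is also familiar as the reaction term of Thouless et al. (1977). None of these results locates the transition between the two behaviors.

We locate it, with its constant, for every regular two-class design with sparse observation. An uninformative fit is stable only if almost every subject has posterior log odds of at least $\log d$ in absolute value. Self-influence supplies log odds of about $J/\{2w(1-w)n\}$. Fitted probabilities near zero can supply a further $\log d$, but we show that they can do so for only one component. These three facts determine the threshold.

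Section 2 defines the model and estimator. Section 3 states the three theorems and derives the threshold from two propositions. Section 4 discusses the scope. Appendices A–C contain the remaining proofs.

## 2 Model, effective item count, and estimator

### 2.1 Two-class model with sparse observation

The labels $z_i\in\{1,2\}$ are fixed, with class proportions $\alpha_1,\alpha_2$. The responses $X_{ij}\sim\operatorname{Ber}(\theta_{z_ij})$ and indicators $\Omega_{ij}\sim\operatorname{Ber}(\pi_j)$ are mutually independent. We see $X_{ij}$ when $\Omega_{ij}=1$, and then write $j\sim i$. The following conditions hold throughout, with fixed positive constants.

- **A1.** $\min_k\alpha_k\ge\alpha_{\min}$.
- **A2.** $\pi\le\pi_j\le C_\pi\pi$.
- **A3.** $\theta_{kj}\in[\epsilon_0,1-\epsilon_0]$ and $\sum_j(\theta_{1j}-\theta_{2j})^2\ge d_0J$.
- **A4.** With $d=J\pi$, we have $d\gtrsim\log n$, $\log d=o(\log n)$ and $n\lesssim J\lesssim n\log d$.

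For a probability $\theta$, write $\theta(1)=\theta$ and $\theta(0)=1-\theta$. The observed Chernoff information is
$$C^{\rm obs}=-\inf_{0<s<1}\sum_j\log\Big\{1-\pi_j+\pi_j\sum_{x=0}^1\theta_{1j}(x)^s\theta_{2j}(x)^{1-s}\Big\}.$$
Taking $s=1/2$ shows that $C^{\rm obs}\gtrsim d$. The recovery condition is
$$\liminf C^{\rm obs}/\log n>1.\tag{R}$$
For $J\asymp n$, the constant 1 cannot be lowered (Wang, Li and Xu, 2026, Theorem 3).

### 2.2 Effective item count

Let $\bar\theta_j=\alpha_1\theta_{1j}+\alpha_2\theta_{2j}$, and define
$$J_k=\sum_j\Big\{\theta_{kj}\frac{1-\bar\theta_j}{\bar\theta_j}+(1-\theta_{kj})\frac{\bar\theta_j}{1-\bar\theta_j}\Big\},\qquad J_*=\min\{J,2J_1,2J_2\}.$$
Then $\alpha_1J_1+\alpha_2J_2=J$. Each summand is at least $2\sqrt{\theta_{kj}(1-\theta_{kj})}$. Hence $J_*\asymp J$, and $J_*=J$ if all $\theta_{kj}\in[0.07,0.93]$.

### 2.3 Smoothed likelihood and EM

The fitted parameter is $\vartheta=(w,\theta^+,\theta^-)\in(0,1)^{2J+1}$. With $P_i^\pm=\prod_{j\sim i}\theta_j^\pm(X_{ij})$, the objective is
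$$\mathcal L(\vartheta)=\sum_i\log\{wP_i^++(1-w)P_i^-\}+\tfrac12\log\{w(1-w)\}+\tfrac12\sum_{j,\pm}\log\{\theta_j^\pm(1-\theta_j^\pm)\}.$$
The E-step computes the log odds $L_i=\log[wP_i^+/\{(1-w)P_i^-\}]$ and the memberships $r_i=1/(1+e^{-L_i})$. The M-step is
$$w=\frac{\frac12+\sum_ir_i}{n+1},\qquad\theta_j^+=\frac{\frac12+\sum_i\Omega_{ij}r_iX_{ij}}{1+\sum_i\Omega_{ij}r_i},$$
with $1-r_i$ in place of $r_i$ for $\theta^-_j$. These are the Jeffreys estimates of Wang, Li and Xu, applied to soft memberships. Every local maximum of $\mathcal L$ is a fixed point of EM.

The fitted labels are $\mathbf 1\{r_i>1/2\}$. A fit is *exact* if they give the true partition. Let $\bar r$ be the mean membership and $\bar r_k$ its mean in class $k$. The *overlap* of $r$ is $|\bar r_1-\bar r_2|$.

## 3 Recovery theory

Write $\ell=\log d$, $\kappa=J/n$, $\kappa_k=J_k/n$, $s_1=\alpha_2$ and $s_2=-\alpha_1$. For a weight $w$, put
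$$\omega=w(1-w),\qquad\gamma=\kappa/\omega,\qquad\gamma_k=\kappa_k/\omega.$$
Constants $c,C>0$ depend only on fixed parameters. "With high probability" means with probability tending to one.

### 3.1 Recovery from a weakly informative start

**Theorem 1 (EM without sample splitting).** Assume (R) and fix $w_0>0$. With high probability, the following holds simultaneously for all starts $r\in[0,1]^n$ with $\bar r\in[w_0,1-w_0]$ and overlap at least $d^{-1/3}$: every EM iterate with index $t\ge1+\log n/\log d$ is exact.

With high probability, $\mathcal L$ has an exact local maximum. For $w_0<\alpha_{\min}$, the signs of the leading left singular vector of the column-centered matrix $(\Omega_{ij}X_{ij})$ give such a start with high probability.

The proof is in Appendix A.

### 3.2 The sharp threshold for spurious maxima

**Theorem 2 (sharp threshold).** Fix $\varepsilon>0$.

**(a)** Assume (R) and fix $w_0>0$. With high probability, every local maximum of $\mathcal L$ whose weight $w\in[w_0,1-w_0]$ satisfies
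$$J_*\le(1-\varepsilon)\,2w(1-w)\,n\log d$$
is exact.

**(b)** Fix $w\in(0,1)$ and suppose that
$$J_*\ge(1+\varepsilon)\,2w(1-w)\,n\log d.$$
With high probability, $\mathcal L$ has at least $e^{cn}$ local maxima with distinct fitted labels. Each has weight $w+o(1)$ and assigns a fraction $w+o(1)$ of each true class to the component $+$.

The proof compares the log odds needed for stability with those available at an uninformative partition $\sigma\in\{0,1\}^n$. Apart from items with a fitted probability near zero or one, a subject of class $k$ has
$$L_i\approx\gamma_k(\sigma_i-\tfrac12)+s_kb.$$
The shift $b$ can be adjusted through an overlap of order $\ell/d$. The next two propositions make this precise.

**Proposition 1 (necessary margins).** Fix $w_0>0$. On events of probability tending to one, take any sequence of local maxima with weights in $[w_0,1-w_0]$ and overlaps below $d^{-1/3}$. After passing to a subsequence and possibly exchanging the components, there are numbers $b$ such that, for $k=1,2$,
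$$\gamma_k/2+s_kb\ge\ell-o(\ell),\qquad\gamma_k/2-s_kb+\ell\ge\ell-o(\ell).\tag{1}$$

**Proposition 2 (sufficient margins).** Fix $w\in(0,1)$ and $\varepsilon'>0$. Suppose that, for some $b=O(\ell)$, the four numbers
$$\gamma_1/2+s_1b,\qquad\gamma_1/2-s_1b+\ell,\qquad\gamma_2/2\pm s_2b\tag{2}$$
are at least $(1+4\varepsilon')\ell$. Then the conclusion of Theorem 2(b) holds.

The proofs are in Appendices B and C.

**Proof of Theorem 2.** For (a), Theorem 1 shows that a local maximum that is not exact has overlap below $d^{-1/3}$. Apply Proposition 1 to any sequence of counterexamples. Averaging the first inequality in (1) with weights $\alpha_k$ gives $\gamma/2\ge\ell-o(\ell)$. Adding the two inequalities gives $\gamma_k\ge\ell-o(\ell)$. This is a contradiction, because
$$\min\{\gamma/2,\gamma_1,\gamma_2\}=J_*/(2\omega n)\le(1-\varepsilon)\ell.$$

For (b), number the classes so that $\gamma_1\le\gamma$. Choose $b$ so that
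$$\gamma_1/2+s_1b=\min\{\gamma/2,\ \gamma_1-\varepsilon\ell/2\}.$$
This number is at least $(1+\varepsilon/2)\ell$, and $\gamma_1/2-s_1b\ge\varepsilon\ell/2$. Both numbers $\gamma_1/2\pm s_1b$ are at most $\gamma/2$. Since $\sum_k\alpha_k(\gamma_k/2\pm s_kb)=\gamma/2$, both numbers $\gamma_2/2\pm s_2b$ are at least $\gamma/2\ge(1+\varepsilon)\ell$. Proposition 2 applies with $\varepsilon'=\varepsilon/8$. ∎

Two cases follow immediately.

**Corollary 1 (two dimensional regimes).** Assume (R).

1. If $J\asymp n$, then with high probability every local maximum with weight in a fixed interval $[w_0,1-w_0]$ is exact.
2. If $d\asymp\log n$ and all $\theta_{kj}\in[0.07,0.93]$, the threshold for spurious maxima with weight tending to $1/2$ is $J=\frac12n\log\log n$.

### 3.3 Random starts

**Theorem 3 (trapping of a random partition).** Suppose that $\min_kJ_k\ge(2+\varepsilon)n\log d$ for a fixed $\varepsilon>0$. Start EM from a uniformly random $\sigma\in\{0,1\}^n$, independent of the data. Then its iterates satisfy
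$$\sup_t\|r^{(t)}-\sigma\|_1/n\to0\quad\text{in probability}.$$
In particular, their overlaps tend to zero uniformly in $t$.

The proof is in Appendix C.4.

## 4 Discussion

Since $J_*\le J$, Theorem 2(a) gives a criterion that uses only the fitted weight and the dimensions. Under the model and (R), a nondegenerate local maximum is exact if $2w(1-w)n\log d$ exceeds $J$ by a fixed relative margin. Collecting more responses per subject removes spurious maxima slowly, since $d$ enters only through its logarithm. Theorems 1 and 3 give a range in which the choice of start decides between exact recovery and no recovery.

The results are asymptotic, and the error terms decay too slowly to calibrate a finite-sample rule. They cover two classes, response probabilities bounded away from zero and one, and fitted weights that do not vanish. We do not prove that random starts succeed below the boundary, or that the constant 2 in Theorem 3 is optimal.

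## Appendix A. Basic estimates and proof of Theorem 1

### A.1 Notation and concentration events

Put $\Delta=n\pi=d/\kappa$, so that $d/\ell\lesssim\Delta\lesssim d$. Let $\delta_j(x)=\theta_{1j}(x)-\theta_{2j}(x)$ and $\delta_j=\delta_j(1)$. Then $\theta_{kj}(x)=\bar\theta_j(x)+s_k\delta_j(x)$.

The *cell* $V_{jx}$ is the set of subjects giving response $x$ to item $j$, and $V_j=V_{j0}\cup V_{j1}$. Let $A$ be the $n\times2J$ incidence matrix of the cells, and $\tilde A=A-EA$. Define
$$N_{jx}=|V_{jx}|+1,\quad N_j=|V_j|+2,\quad\nu_j=n\pi_j,\quad\nu_{jx}=\nu_j\bar\theta_j(x),\quad v_j=\nu_j\bar\theta_j(1-\bar\theta_j).$$
For memberships $r$, put
$$m_{jx}=\frac{\frac12+\sum_{i\in V_{jx}}r_i}{N_{jx}},\qquad m_j=\frac{1+\sum_{i\in V_j}r_i}{N_j}.$$
With $g(t)=\log\{t/(1-t)\}$, one EM step from $r$ produces the log odds
$$L(r)=g(w)\mathbf 1+A\lambda,\qquad\lambda_{jx}=\log\frac{\theta_j^+(x)}{\theta_j^-(x)}=g(m_{jx})-g(m_j).\tag{3}$$
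Each of $|\lambda_{jx}|$, $|g(m_{jx})|$ and $|g(m_j)|$ is at most $\log(2N_j)$. The vector $f_{jx}=\delta_j(x)/\bar\theta_j(x)$ satisfies $(EAf)_i=s_{z_i}\Lambda$, where $\Lambda=\sum_{j,x}\pi_j\delta_j^2/\bar\theta_j(x)\asymp d$.

An item is *regular* if its four counts by true class and response are within relative error $\eta=d^{-1/8}$ of their means. Set $Y_{ij}=\Omega_{ij}(X_{ij}-\bar\theta_j)/\sqrt{v_j}$ for regular items and $Y_{ij}=0$ otherwise. Let $H$ center a vector within each true class, and let $K=\operatorname{diag}(\kappa_{z_i})$. The *observation graph* joins subject $i$ to item $j$ when $j\sim i$.

**Lemma 1 (data events).** The following hold with high probability.

- **(a)** All degrees in the observation graph are at most $Cd$, and $\|\tilde A\|\le C\sqrt d$.
- **(b)** At most $nd^{-3}$ items are irregular, and each subject answers at most $\sqrt d$ of them.
- **(c)** $\|\tilde Af\|^2\le nd\sqrt\ell$.
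- **(d)** $\|H(YY^\top-K)Hy\|_1\le Cn\sqrt\ell$ for all $y\in[-1,1]^n$.
- **(e)** For every $\sigma\in\{0,1\}^n$, at most $Cn\ell^{1/4}/\Delta$ cells have $|(\tilde A^\top\sigma)_{jx}|>\Delta\ell^{-1/8}$.
- **(f)** For all pairs of families of at most $n\ell/\Delta$ cells, the following counts in each class are within $n/\ell$ of their means: subjects in no cell of the first family, in exactly one such cell, and in cells of both families.
- **(g)** Every set of $1\le s\le nd^{-14}$ vertices spans fewer than $13s/12$ edges.

*Proof.* (a) Chernoff's bound controls the degrees. A graph on $N$ vertices with independent edges, $N\max p_{uv}\le D$ and $D\gtrsim\log N$ has centered adjacency norm $O(\sqrt D)$ with high probability (Lei and Rinaldo, 2015, Theorem 5.2). Apply this separately for each response $x$.

(b) An item is irregular with probability at most $e^{-d^{2/3}}$, even conditionally on one subject's row. Markov's inequality gives the first claim. Items are independent, so a given subject violates the second claim with probability at most $(Cde^{-d^{2/3}})^{\sqrt d}=o(1/n)$.

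(c) The mean is $O(nd)$, so Markov's inequality applies.

(d) Fix $y,y'\in\{-1,1\}^n$. Before irregular columns are set to zero, $(Y^\top Hy)_j$ has mean zero and variance $O(1)$, with independent summands of size $O(\Delta^{-1/2})$. On a regular item it is $O(\sqrt\Delta)$. Bernstein's inequality therefore makes the truncated variable sub-Gaussian with bounded norm.

The products $(Y^\top Hy)_j(Y^\top Hy')_j$ are thus independent and subexponential. By the definition of $J_k$, their untruncated means sum to $y'^\top HKHy+O(d)$. By Cauchy–Schwarz, truncation changes this by $O(Je^{-d^{2/3}/2})$. The sum deviates by more than $C(\sqrt{nJ}+n)$ with probability at most $8^{-n}$. Take a union bound and extend by bilinearity.

(e) For fixed $\sigma$, each item independently has such a cell with probability at most $4e^{-c\Delta\ell^{-1/4}}$. The probability of $q=\lceil Cn\ell^{1/4}/\Delta\rceil$ such items is at most $(4eJ/q)^qe^{-cq\Delta\ell^{-1/4}}\le4^{-n}$. Take a union bound over $\sigma$.

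(f) There are at most $\exp(Cn\ell^2/\Delta)$ pairs. Hoeffding's bound for each count is $2\exp(-2n/\ell^2)$.

(g) With $t=\lceil13s/12\rceil$, the failure probability at size $s$ is at most
$$\binom{n+J}{s}\binom{s^2}{t}(C\pi)^t\le\{Cd(s\pi)^{1/12}\}^s\le(Cd^{-1/12})^s.$$
These bounds sum to $o(1)$. ∎

The rest of Appendix A and all of Appendix B take place on these events.

**Lemma 2 (uniform score bounds).** Fix $w_0>0$ and let $\bar r\in[w_0,1-w_0]$. Put $\mu=\bar r_1-\bar r_2$ and $u_{jx}=m_{jx}-\bar r$. Let $\beta_k$ be the common value of $(EA)\lambda$ on class $k$. Then
$$\|u\|^2\le CJ(\mu^2+1/\Delta),\qquad\|\tilde A\lambda\|^2\le Cn(d\kappa\mu^2+\ell^4).$$
If $\mu\ge d^{-1/3}$, then $\beta_1\ge cd\mu$ and $\beta_2\le-cd\mu$.

*Proof.* The population values of $m_{jx}$ and $m_j$ are $m^0_{jx}=\bar r+\alpha_1\alpha_2\mu f_{jx}$ and $m^0_j=\bar r$. Both lie in $[\epsilon_0w_0,1-\epsilon_0w_0]$. We have
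$$N_{jx}(m_{jx}-m^0_{jx})=(\tilde A^\top r)_{jx}-m^0_{jx}(\tilde A^\top\mathbf 1)_{jx}+O(1),$$
and likewise for $m_j$. Lemma 1(a,b) gives $\|m-m^0\|^2\le CJ/\Delta$, which proves the first bound.

Let $\lambda^0$ be the corresponding population vector. Since $|g(m)-g(m^0)|\le C\ell|m-m^0|$, we get $\|\lambda-\lambda^0\|^2\le C\ell^2J/\Delta$. Also $\|\lambda^0\|^2\le CJ\mu^2$. This proves the second bound. It also shows that replacing $\lambda$ by $\lambda^0$ changes $\beta_k$ by $O(d\ell/\sqrt\Delta)=o(d^{2/3})$.

Put $t_+=\alpha_1\alpha_2\mu/\bar r$ and $t_-=\alpha_1\alpha_2\mu/(1-\bar r)$. Then
$$\lambda^0_{jx}=\log\frac{\bar\theta_j(x)+t_+\delta_j(x)}{\bar\theta_j(x)-t_-\delta_j(x)},$$
so the population value of $\beta_k$ is
$$\int_{-t_-}^{t_+}(s_k-t)\sum_{j,x}\frac{\pi_j\delta_j^2}{\bar\theta_j(x)+t\delta_j(x)}\,dt.$$
For $\mu>0$ we have $s_2\le-t_-<0<t_+\le s_1$ and $t_\pm\asymp\mu$. The inner sum is of order $d$, which proves the last claim. ∎

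**Lemma 3 (invariant boxes).** If one EM step maps a closed box $\mathcal B\subset[0,1]^n$ into its interior relative to $[0,1]^n$, then $\mathcal L$ has a local maximum with memberships in $\mathcal B$.

*Proof.* Let $\vartheta^*$ maximize $\mathcal L$ over the compact image of $\mathcal B$ under the M-step. Its memberships are interior to $\mathcal B$, so every nearby $\vartheta$ has memberships in $\mathcal B$. One EM step from $\vartheta$ lands in that image and does not decrease $\mathcal L$. Hence $\mathcal L(\vartheta)\le\mathcal L(\vartheta^*)$. ∎

### A.2 Proof of Theorem 1

The oracle log likelihood ratio in favor of a subject's true class is below $t\ge0$ with probability at most $e^{t-C^{\rm obs}}$. By (R), with high probability all $n$ ratios exceed $c_1d$ for some $c_1>0$.

Exchange the components so that $\mu>0$. Define
$$B(r)=\{i:|r_i-\mathbf 1\{z_i=1\}|>d^{-2}\}.$$
By Lemma 2, the first step gives correctly signed log odds of size at least $cd\mu$ to all but $Cn/\Delta$ subjects. After this step, $|B|\le n/\ell^2$.

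Suppose now that $B=B(r)$ has size at most $n/\ell^2$. Call item $j$ *heavy* if $|V_j\cap B|>\Delta/\ell$, and let $R$ be the set of heavy items. On a regular item outside $R$, the fitted probabilities are within $C/\ell$ of the true ones. If a subject answers at most $d/\ell^2$ heavy items, its new log odds therefore differ from the oracle ratio by at most
$$Cd/\ell+C\ell(\sqrt d+d/\ell^2)=o(d).$$
Its new membership error is at most $e^{-c_1d/2}$.

Apply $\|\Omega-E\Omega\|\le C\sqrt d$ to the indicator of $B$. Since $\pi|B|=o(\Delta/\ell)$, this gives $|R|\le C\ell^2d|B|/\Delta^2$. Apply it next to the indicator of $R$. Since $\pi|R|=o(d/\ell^2)$, at most $C\ell^4|R|/d\le|B|/d$ subjects answer more than $d/\ell^2$ heavy items.

Thus $|B|$ falls by a factor $d$ at every step, which proves the first claim. Lemma 3 applied to the box $\{r:B(r)=\varnothing\}$ gives an exact local maximum.

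Finally, the column-centered matrix has rank-one mean $(s_{z_i}\pi_j\delta_j)$, with norm of order $\sqrt{d\Delta}$. Its noise has norm $O(\sqrt d)$. Its leading left singular vector is therefore within $O(\Delta^{-1/2})$ of the normalized vector $\pm(s_{z_i})$, and its signs misclassify $O(n/\Delta)$ subjects. ∎

## Appendix B. Proof of Proposition 1

Let $r$ be the memberships at the local maximum and $\sigma$ its fitted labels. Use the notation of Lemma 2. Here $|\mu|<d^{-1/3}$ and $w=\bar r+O(1/n)$.

**Curvature forces large log odds.** Add $t\delta_j$ to the logit of each $\theta_j^+$. The second derivative of $\mathcal L$ at $t=0$ is
$$\sum_ir_i(1-r_i)S_i^2+O(nd),\qquad S_i=\sum_{j\sim i}\delta_j(X_{ij}-\theta_j^+),$$
and it must be nonpositive.

Write $S=A\varphi$, where $\varphi_{jx}=\delta_j(x-\theta_j^+)$. Regularity and $\|u\|^2=o(J)$ give $\sum_j|\theta_j^+-\bar\theta_j|=o(J)$. Hence $(EA)\varphi$ equals $s_k\sum_j\pi_j\delta_j^2+o(d)$ on class $k$. Since $\|\tilde A\varphi\|^2\le CdJ$, all but $Cn/\Delta$ subjects have $|S_i|\ge cd$. Therefore
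$$\|r-\sigma\|_1\le2\sum_ir_i(1-r_i)\le Cn/\Delta.\tag{4}$$
Because $r_i(1-r_i)\ge e^{-|L_i|}/4$ and $\log\Delta=\ell-o(\ell)$,
$$(2\sigma_i-1)L_i\ge\ell-o(\ell)\quad\text{for all but }o(n)\text{ subjects}.\tag{5}$$

**A sharper bound on the overlap.** By (4), each class contains at least $cn$ subjects with each sign of $L_i$. Lemma 2 then gives $|\beta_k|\le C(\sqrt{d\kappa}|\mu|+\ell^2)$. Taylor's formula yields
$$\beta_1-\beta_2=\sum_{j,x}\pi_j\delta_j(x)g(m_{jx})=\frac{g'(\bar r)}n\sum_{j,x}f_{jx}\nu_{jx}u_{jx}+O(\ell\pi\|u\|^2).$$
Put $y=r-\bar r\mathbf 1$. Then $N_{jx}u_{jx}=(A^\top y)_{jx}+O(1)$, and $\sum_{j,x}(N_{jx}-\nu_{jx})^2\le Cdn$. Cauchy–Schwarz and Lemma 2 give
$$|y^\top Af|/n\le o(d|\mu|)+O(\ell^2).$$
On the other hand, $y^\top(EA)f=n\alpha_1\alpha_2\mu\Lambda$, and $|y^\top\tilde Af|\le n\sqrt d\,\ell^{1/4}$ by Lemma 1(c). Consequently
$$d\mu^2\le C\sqrt\ell,\qquad\Delta\|u\|^2\le Cn\ell.\tag{6}$$

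**Expansion of the scores.** On regular items, $N_{jx}u_{jx}=(\tilde A^\top r)_{jx}+O(\eta\Delta)$. Equation (4) gives $\|\tilde A^\top(r-\sigma)\|^2\le CJ$. By Lemma 1(e), all but $Cn\ell^{1/4}/\Delta$ items are regular and satisfy $|u_{j0}|+|u_{j1}|\le C\ell^{-1/8}$. Call these items *ordinary*.

Let $Z=Y^\top Hr$ and $D_j=m_{j1}-m_{j0}$. For a regular item,
$$\sqrt{v_j}\,(Y^\top y)_j=v_jD_j+O\{\eta\Delta(|u_{j0}|+|u_{j1}|)+1\}.$$
Also $(Y^\top y)_j-Z_j=O(|\mu|\sqrt\Delta)$. Equations (4) and (6), with Lemma 1(d), now give
$$\sum_{j\text{ regular}}(\sqrt{v_j}D_j-Z_j)^2=o(n\ell),\qquad\|Z\|^2=\omega J+o(n\ell).\tag{7}$$

Define
$$\lambda'_{jx}=\lambda_{jx}\mathbf 1\{|\lambda_{jx}|\le\ell^{1/4}\},\qquad\lambda^{\rm lin}_{jx}=\frac{(x-\bar\theta_j)Z_j}{\omega\sqrt{v_j}}.$$
On ordinary items, $\lambda_{jx}=(x-\bar\theta_j+o(1))D_j/\omega$. On every item, $\lambda^{\rm lin}_{jx}=O(1)$. Hence $\|\lambda'-\lambda^{\rm lin}\|^2=o(n\ell/\Delta)$.

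We have $HA=H\tilde A$ and $A\lambda^{\rm lin}=YY^\top Hr/\omega$. Lemma 1(a,d) therefore gives $\|HA\lambda'-KHr/\omega\|_1=o(n\ell)$. By (4), there are constants $b_1,b_2$ such that
$$\sum_i\big|(A\lambda')_i-\gamma_{z_i}(\sigma_i-\tfrac12)-b_{z_i}\big|=o(n\ell).\tag{8}$$

To find their average, expand $g$ at $m_j$ and use $\sum_xN_{jx}(m_{jx}-m_j)=0$. On ordinary items,
$$\sum_xN_{jx}\lambda_{jx}=\{(w-\tfrac12)/\omega^2+o(1)\}v_jD_j^2.$$
The other items contribute $O(n\sqrt\ell)$ to $\mathbf 1^\top A\lambda'$. The pseudocounts contribute $O(J\ell^{-1/8})$. By (7), $\mathbf 1^\top A\lambda'=n\gamma(w-\frac12)+o(n\ell)$. Comparison with (8) gives $\sum_k\alpha_kb_k=o(\ell)$. We may therefore replace $b_k$ in (8) by $s_kb$, where $b=b_1-b_2$.

**Fitted probabilities near the boundary.** Among regular items, let $P_+$ be the cells with $\lambda_{jx}>\ell^{1/4}$ and $P_-$ those with $\lambda_{jx}<-\ell^{1/4}$. Each family contains at most one cell per item. Pass to a subsequence on which $\pi|P_\pm|\to a_\pm\in[0,\infty]$.

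A cell in $P_-$ has $\theta_j^+(x)<e^{-\ell^{1/4}}$, so it contains $o(\Delta)$ subjects with $\sigma_i=1$. Any $O(1/\pi)$ such cells contain $o(n)$ of these subjects. The same holds for $P_+$ and $\sigma_i=0$. Lemma 1(f) has two consequences.

First, $a_\pm<\infty$. Otherwise a subfamily of $\lceil M/\pi\rceil$ cells would cover all but $e^{-cM}n+o(n)$ subjects, for any fixed $M$. This contradicts $w\in[w_0,1-w_0]$.

Second, $a_+a_-=0$. Otherwise we could choose subfamilies of $c/\pi$ cells on disjoint sets of items. At least $c'n$ subjects would lie in cells of both, although only $o(n)$ of them could have either label.

Exchange the components so that $a_+=0$. All but $o(n)$ subjects then avoid both $P_+$ and the irregular items. For those subjects,
$$L_i=O(1)+(A\lambda')_i+\sum_{(j,x)\in P_-:\ i\in V_{jx}}\lambda_{jx}.$$
Each term in the last sum lies in $[-\ell-C,0]$. Choose a subject of class $k$ with $\sigma_i=1$ that satisfies (5) and has error $o(\ell)$ in (8). This gives the first inequality in (1).

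Each class also contains at least $cn$ subjects with $\sigma_i=0$ that lie in at most one cell of $P_-$. This is immediate if $a_-=0$. If $0<a_-<\infty$, Lemma 1(f) supplies $cn$ subjects in exactly one such cell, and all but $o(n)$ of them have $\sigma_i=0$. Applying (5) and (8) to one of these subjects gives the second inequality. ∎

## Appendix C. Construction of spurious maxima

In this appendix $\kappa\asymp\ell$. An event is *overwhelming* if its complement has probability $O(d^{-q})$ for every fixed $q$, uniformly over subjects and items. A random set is *negligible* if, for every fixed $q$, it has at most $nd^{-q}$ elements with high probability. The vertices at which an overwhelming event fails form a negligible set. By Lemma 1(a), so do all vertices within a fixed distance of them.

### C.1 From margins to a local maximum

For a partition $\sigma$, define the margins $M_i=(2\sigma_i-1)L_i(\sigma)$. Put $\tau_i=e^{\sqrt\ell-M_i}$ if $M_i\ge2\sqrt\ell$, and $\tau_i=1$ otherwise. Let $T_j\ge1/2$ be the smallest of the four smoothed counts $N_{jx}m_{jx}(\sigma)$ and $N_{jx}\{1-m_{jx}(\sigma)\}$. Subject $i$ is *safe* if $\tau_i=1$ or
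$$\sum_{j\sim i}T_j^{-1}\sum_{a\in V_j}\tau_a\le1/4.\tag{9}$$

**Lemma 4 (trapping).** Suppose that the events of Lemma 1 hold, that $\bar\sigma$ is bounded away from zero and one, and that $\sum_i\tau_i=o(n)$. If at most $nd^{-15}$ subjects are unsafe, then $\sigma$ lies in a box of $\ell_1$-diameter $o(n)$ that EM maps into its relative interior.

*Proof.* We enlarge the unsafe set by a closure argument of the kind used by Łuczak (1991). Let $n_0$ be its size. If $n_0=0$, take $B=\varnothing$ below. Otherwise, start with $S$ equal to the unsafe set. Whenever adding $1\le t\le5$ vertices would add at least $t+1$ edges to the subgraph induced by $S$, add them.

After $2n_0$ additions, $S$ would have at most $11n_0$ vertices and at least $|S|+n_0$ edges. This contradicts Lemma 1(g), so the process stops with $|S|\le11n_0$. Let $B$ consist of the subjects in $S$ or adjacent to an item in $S$. Then $|B|=o(n)$, and
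$$\sum_{j\sim i}|V_j\cap B|\le1\qquad(i\notin B).\tag{10}$$
Indeed, two paths of length two from $i$ to $B$ would create a cycle when $S$ is contracted to a point. Their at most five vertices outside $S$ could then have been added.

Take the box $\{r\in[0,1]^n:|r_i-\sigma_i|\le\tau_i\text{ for }i\notin B\}$. Fix $i\notin B$ with $\tau_i<1$, and move from $\sigma$ to a point $r$ of the box in two stages. Changing the coordinates outside $B$ changes $L_i$ by $O(1)$, by (9). Changing those in $B$ also changes it by $O(1)$, by (10), because every smoothed count is at least $1/2$. The new membership is within $e^{C-M_i}<\tau_i$ of $\sigma_i$. ∎

### C.2 Scores near a random partition

Set aside a deterministic set $Q$ of $O(1/\pi)$ items, possibly empty. In this subsection, the graph and all sums omit $Q$. For a subject of class $k$, Bernstein's inequality makes the following estimates overwhelming:
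$$\sum_{j\sim i}\frac1{\nu_{jX_{ij}}}=\kappa_k+\kappa+O(d^{-1/4}),\quad\sum_{j\sim i}\frac1{\nu_j}=\kappa+O(d^{-1/4}),\quad\sum_{j\sim i}f_{jX_{ij}}=s_k\Lambda+O(d^{3/4}).\tag{11}$$

Call $i$ *typical* if its ball of radius six is a tree whose items are regular and whose subjects satisfy (11). The expected number of cycles of bounded length is $d^{O(1)}$. By A4, the atypical subjects form a negligible set. From now on, condition on data outside $Q$ for which all degrees are at most $Cd$.

Fix $w$ and $b=O(\ell)$. Define $h=O(1/\Delta)$ by
$$\omega b=(\tfrac12-w)(\kappa_1-\kappa_2)+h\alpha_1\alpha_2\Lambda.\tag{12}$$
Let $p_k=w+s_kh+O(\pi)$, and let $\sigma^0_a\sim\operatorname{Ber}(p_{z_a})$ independently. For an item $j\sim i$, write $x=X_{ij}$. For either index $v\in\{jx,j\}$, put
$$\zeta_v(\sigma)=N_v^{-1}\sum_{a\in V_v\setminus\{i\}}(\sigma_a-p_{z_a}).$$
Define $\xi_i$ and the symmetric matrix $G$, with zero diagonal, by
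$$\xi_i(\sigma)=\frac1\omega\sum_{j\sim i}\{\zeta_{jx}(\sigma)-\zeta_j(\sigma)\}=\sum_aG_{ia}(\sigma_a-p_{z_a}).$$
A subject $a$ within distance four of a typical subject shares an item with of order $d\Delta$ subjects $a'$ of each class. For these pairs $|G_{aa'}|\asymp1/\Delta$. All other entries in its row vanish.

**Lemma 5 (score expansion).** For a typical subject $i$ of class $k$, the following is overwhelming. Every partition $\sigma$ with $|\zeta_v(\sigma)-\zeta_v(\sigma^0)|\le\ell^{-3}\Delta^{-1/2}$ for all the indices $v$ above satisfies $T_j\ge c\Delta$ for all $j\sim i$, and
$$\sum_{j\sim i}\lambda_{jX_{ij}}(\sigma)=\gamma_k(\sigma_i-\tfrac12)+s_kb+\xi_i(\sigma)+o(1).$$

*Proof.* By Hoeffding's inequality, it is overwhelming that all $|\zeta_v(\sigma^0)|\le\ell/\sqrt\Delta$. Regularity gives
$$m_{jx}-w=\frac{\sigma_i-w+\frac12-w}{\nu_{jx}}+h\alpha_1\alpha_2f_{jx}+\zeta_{jx}+O(\eta/\Delta),$$
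$$m_j-w=\frac{\sigma_i-w+1-2w}{\nu_j}+\zeta_j+O(\eta/\Delta).$$
Thus $m_{j0}$ and $m_{j1}$ are both $w+o(1)$, which proves the bound on $T_j$.

Expand $g(m_{jx})-g(m_j)$ at $w$ and sum over $j\sim i$. By (11) and (12), the linear terms give $\gamma_k(\sigma_i-w)+s_kb+\xi_i(\sigma)+o(1)$. The remaining terms give
$$\frac{w-\frac12}{\omega^2}\sum_{j\sim i}(\zeta_{jx}^2-\zeta_j^2)+O(d\ell^3\Delta^{-3/2}).$$
At $\sigma^0$, the summands are independent because the ball is a tree. They have subexponential norm $O(1/\Delta)$ and mean $\omega(1/\nu_{jx}-1/\nu_j)+O(\eta/\Delta)$. By Bernstein's inequality, it is overwhelming that their sum is $\omega\kappa_k+o(1)$. Replacing $\sigma^0$ by $\sigma$ changes the sum by $O(\kappa/\ell^2)$. ∎

### C.3 Proof of Proposition 2

We use a few items to give class 1 the extra margin $\ell$ in (2). We then use a few subjects of class 2 to cancel large values of $\xi_i$.

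**The initial partition.** By A3, at least $cJ$ items have a response $x_j$ with $\delta_j(x_j)\ge c$. Given a set $Q$ of such items, call a subject *covered* if it belongs to $V_{jx_j}$ for some $j\in Q$. A subject of class $k$ is uncovered with probability
$$\chi_k=\prod_{j\in Q}\{1-\pi_j\theta_{kj}(x_j)\}.$$
Add items to $Q$ until $\chi_1$ first falls below $w+s_1h$. Then $|Q|\asymp1/\pi$ and $\chi_2\ge(1+c)\chi_1$. Put $p_1=\chi_1=w+s_1h+O(\pi)$ and $p_2=w+s_2h$. Assign labels as follows, with independent randomization.

- Every covered subject receives label 0.
- Every uncovered subject of class 1 receives label 1.
- An uncovered subject of class 2 joins a set $F$ with probability $1/(\ell\chi_2)$. If it does not, it receives label 1 with probability $p_2(1-1/\ell)/(\chi_2-1/\ell)$, and label 0 otherwise.

The last probability is bounded away from zero and one. Each subject of class 2 belongs to $F$ with probability $1/\ell$. Conditionally on $F$ and the data outside $Q$, the labels $\sigma_a$ for $a\notin F$ are independent $\operatorname{Ber}(p_{z_a})$ variables.

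Set $\sigma^0=\sigma$ outside $F$. On $F$, set $\sigma_a^0=\mathbf 1\{U_a\le p_2\}$, with independent uniform variables $U_a$. Then $\sigma^0$ has the law used in Lemma 5.

**Correction of large fluctuations.** Condition on $F$. For each subject $e$, define
$$\Gamma_e=\sum_{a\in F}G_{ea}^2,\qquad\xi'_e=\sum_{a\notin F}G_{ea}(\sigma_a-p_{z_a}),\qquad\phi_e=\phi(\xi'_e)-E\phi(\xi'_e),$$
where $\phi(t)=\operatorname{sign}(t)(|t|-\varepsilon'\ell)_+$. Complete the partition by setting
$$\sigma_a=\mathbf 1\{U_a\le p_2-\rho_a\},\qquad\rho_a=\sum_{e:\Gamma_e>0}G_{ae}\phi_e/\Gamma_e\qquad(a\in F).$$

Fix a typical subject $i$. Over the choice of $F$, it is overwhelming that $\Gamma_e\asymp1$ for all subjects $e$ within distance four of $i$. Assume this. For these subjects, $\xi'_e$ is sub-Gaussian with variance proxy $O(\ell)$. Hence $P(|\xi'_e|>\varepsilon'\ell-2)\le d^{-c}$ and $E\phi(\xi'_e)=o(1)$.

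We claim that, for some fixed $c'\in(0,1)$,
$$\Big|\sum_et_e\phi_e\Big|\le d^{-c'}\quad\text{is overwhelming}\tag{13}$$
for any fixed coefficients supported within distance four of $i$ with $\|t\|_2\le C\ell$ and $\|t\|_\infty\le C\Delta^{-1/2}$.

Let $S$ be a function of independent binary variables, and let $\partial_aS$ be its change when variable $a$ is flipped. Theorem 2 of Boucheron et al. (2005) implies
$$\|S-ES\|_q\le C_q\Big\|\Big\{\sum_a(\partial_aS)^2\Big\}^{1/2}\Big\|_q\qquad(q\ge2).\tag{14}$$
A forest of maximum degree $Cd$ has adjacency norm $O(\sqrt d)$. The relevant rows of $(|G_{ea}|)$ therefore form a matrix of norm $O(d/\Delta)=O(\ell)$.

Take $S=\sum_et_e\phi_e$, and put
$$\psi(x)=\min\{1,(|x|-\varepsilon'\ell+2)_+\},\qquad W=\sum_et_e^2\psi(\xi'_e).$$
Then $|\partial_aS|\le\sum_e|G_{ea}||t_e|\psi(\xi'_e)$, so $\sum_a(\partial_aS)^2\le C\ell^2W$. Also $EW\le C\ell^2d^{-c}$. Since $|\partial_aW|\le\sum_e|G_{ea}|t_e^2$, inequality (14) gives $\|W-EW\|_q\le C_q\ell^2\Delta^{-1/2}$. A second application gives
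$$\|S\|_q\le C_q\ell^2(d^{-c}+\Delta^{-1/2})^{1/2}.$$
Markov's inequality with arbitrary fixed $q$ proves (13).

Apply (13) to the following three quantities:

1. $\rho_a$, for $a\in F$ at distance two from $i$. It has $O(d\Delta)$ coefficients of size $O(1/\Delta)$.
2. $\sum_{a\in F}G_{ia}\rho_a-\phi_i$. The coefficient of $\phi_i$ is zero. There are $O(d\Delta)$ coefficients of size $O(1/\Delta)$ and $O(d^2\Delta^2)$ of size $O(\Delta^{-2})$.
3. $\Delta^{-1/2}\sum_{a\in F\cap V_v\setminus\{i\}}\rho_a$, for the indices $v$ of Lemma 5. There are $O(\Delta)$ coefficients of size $O(\Delta^{-1/2})$ and $O(d\Delta^2)$ of size $O(\Delta^{-3/2})$.

Condition on labels outside $F$ for which all these quantities are at most $d^{-c'}$ in absolute value. For $a\in F$ at distance two from $i$, the differences $\sigma_a-\sigma_a^0$ are independent, with means $-\rho_a$ and variances at most $d^{-c'}$. Bernstein's inequality and the third quantity show that the hypothesis of Lemma 5 is overwhelming. The second quantity gives
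$$\xi_i(\sigma)=\xi'_i-\phi_i+\sum_{a\in F}G_{ia}(\sigma_a-p_2+\rho_a)+o(1).$$
The last sum is centered and sub-Gaussian with variance proxy $O(\Gamma_i)=O(1)$. It is therefore overwhelming that
$$|\xi_i(\sigma)|\le2\varepsilon'\ell+o(1).\tag{15}$$

**The items in $Q$.** For $j\in Q$, it is overwhelming that $j$ is regular and that $V_{j,1-x_j}$ contains at least $c\Delta$ subjects outside $F$ with each label. Every member of $V_{jx_j}$ has label 0. Hence
$$\lambda_{jx_j}(\sigma)=-\log\Delta+O(1),\qquad\lambda_{j,1-x_j}(\sigma)=O(1).$$
A subject answers at least $t$ items of $Q$ with probability at most $(C/t)^t$. It is thus overwhelming that it answers at most $\ell/\sqrt{\log\ell}$ of them. The items in $Q$ then contribute $o(\ell)$ to $L_i$ if $i$ is uncovered, and at most $-\ell+o(\ell)$ if $i$ is covered.

**Conclusion.** With high probability, each class has mean label $w+o(1)$, so the weight term in (3) is bounded. Every subject with label 1 is uncovered, and every subject of class 1 with label 0 is covered. Lemma 5, (15) and (2) give $M_i\ge(1+\varepsilon')\ell$ outside a negligible set.

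Thus $\tau_i\le d^{-1-\varepsilon'/2}$ outside that set, and $\sum_i\tau_i=o(n)$. Outside a further negligible set, the left side of (9) is at most $C(d+\ell\Delta)d^{-1-\varepsilon'/2}=o(1)$. Lemmas 3 and 4 give a local maximum whose memberships and fitted labels are within $\ell_1$-distance $o(n)$ of $\sigma$.

To count these maxima, condition on all the data and on $F$. With high probability, the construction succeeds with conditional probability at least $1/2$, and at least $cn$ coordinates of $\sigma$ are independent coins with parameters bounded away from zero and one. Any fixed label vector is then within distance $o(n)$ of $\sigma$ with probability at most $e^{-cn}$. There must be at least $e^{cn}/2$ distinct fitted label vectors. ∎

### C.4 Proof of Theorem 3

We may assume $\varepsilon\le1$. Apply Lemma 5 with $Q=\varnothing$, $w=p_1=p_2=1/2$, $b=0$ and $\sigma=\sigma^0$. For a typical subject $a$ of class $k$, it is overwhelming that
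$$M_a=2\kappa_k+(2\sigma_a-1)\xi_a+O(1).$$
Moreover, (11) gives
$$\sum_eG_{ae}^2=16\sum_{j\sim a}(1/\nu_{jX_{aj}}-1/\nu_j)+o(1)=16\kappa_k+o(1).$$

Fix $i$ such that every subject within distance two is typical. For $a$ at distance two, obtain $\xi_a^\circ$ from $\xi_a$ by deleting the item shared with $i$. This changes it by $O(1)$. Since the ball around $i$ is a tree, the variables
$$\tau_a^\circ=\min\big[1,\ \exp\{-\kappa_{z_a}-(2\sigma_a-1)\xi_a^\circ/2\}\big]$$
are independent. The bound $\cosh t\le e^{t^2/2}$ gives
$$E\tau_a^\circ\le e^{-\kappa_{z_a}}\prod_e\cosh(G_{ae}/4)\le Ce^{-\kappa_{z_a}/2}\le Cd^{-1-\varepsilon/2}.$$
By Chernoff's bound, it is overwhelming that $\sum_a\tau_a^\circ\le C\Delta d^{-\varepsilon/2}$.

By definition, $\tau_a\le\min\{1,e^{\sqrt\ell-M_a/2}\}$, and on the events above this is at most $Ce^{\sqrt\ell}\tau_a^\circ$. If $\tau_i<1$, the left side of (9) is therefore at most
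$$C\kappa e^{-\sqrt\ell}+Ce^{\sqrt\ell}d^{-\varepsilon/2}=o(1).$$
The unsafe subjects form a negligible set. The same expectation bound gives $\sum_a\tau_a=o(n)$ with high probability. By Lemma 4, all iterates stay in a box of $\ell_1$-diameter $o(n)$ containing $\sigma$. ∎
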